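# Percentile Optimization of Convex Costs with Polylogarithmically Many Evaluations: Applications to Risk-Aware Policy Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In any dimension, random search needs about $1/\epsilon$ evaluations to find a decision that is beaten by at most an $\epsilon$ fraction of the decision space. We show that exponentially fewer suffice for convex costs, without assuming smoothness, a Lipschitz bound, or low effective dimension. Let $k=\ln(1/\epsilon)$. At fixed confidence, $O(k^2\log k)$ noiseless evaluations suffice on an ellipsoid or under a Gaussian prior, and $O(k^3\log^2k)$ suffice on a box, whatever the dimension $n$. On any convex body, and under any log-concave prior, a number polynomial in $k$ and $\log n$ suffices. Every method needs $\Omega(k^2/\log^2k)$ evaluations when $n\ge k$, so the first bound is optimal up to factors of $\log k$. These bounds count evaluations, not computation. Finally, for bounded losses that are convex in the controller parameters and can be replayed on fixed scenarios, we obtain a synthesis procedure that also certifies its output under any given law-invariant coherent risk measure.

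**Keywords:** Percentile Optimization; Random Subspaces; Derivative-Free Optimization; Coherent Risk; Policy Synthesis

## 1. Introduction

Controllers are often tuned against a simulator that reports a cost and nothing else. When exact optimization is out of reach, one can ask for a decision in the $100(1-\epsilon)$-th percentile of all decisions. The best of $\log\delta/\log(1-\epsilon)$ uniform samples has this property with probability at least $1-\delta$ [1, 2]. Akella, Dixit, Ahmadi, Burdick and Ames [1] base a risk-aware synthesis procedure on this fact, and they ask how the sample requirement grows as one demands better policies.

For arbitrary costs, the order $1/\epsilon$ cannot be improved, because the cost may be constant outside a hidden set of volume fraction $2\epsilon$. For convex costs there is a second option. Cutting-plane methods that use only function values [3, 4] discard a constant fraction of the volume with roughly $n$ evaluations, and so reach the same percentile with roughly $n\log(1/\epsilon)$. This improves the dependence on $\epsilon$ but gives up independence of the dimension. To our knowledge, the smaller of these two bounds was the best available for general convex costs.

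Searching a random subspace is a familiar way to reduce dimension, using either Gaussian [5] or hashing [6] embeddings. Its dimension-independent guarantees typically assume that the cost varies in only a few directions. Without that assumption, Cartis et al. [7] and Larsen et al. [8] relate the probability of meeting a sublevel set to its conic geometry or Gaussian width. Klartag and Regev [9] use hypercontractivity to show that random subspaces sample small subsets of the sphere accurately. We draw on these ideas. However, meeting a sublevel set does not bound the cost of finding a point in it, and the search must also stay inside the decision space.

**Motivating Questions:** For convex costs, can a method be both insensitive to the dimension and polylogarithmic in $1/\epsilon$? How many evaluations are necessary? Does the improvement survive when the cost is a risk measure estimated from rollouts?

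**Our Contributions:** Let $k=\ln(1/\epsilon)$ and $\Lambda=1+\ln n$. First, we prove that the following numbers of noiseless evaluations suffice for every convex cost, at fixed confidence. The method only compares costs with one another.

| Measure defining the percentile | Evaluations |
|---|---|
| Gaussian, or uniform on an ellipsoid | $O(k^2\log k)$ |
| Uniform on a box | $O(k^3\log^2k)$, and also $O(k^2\Lambda^4\log(k\Lambda))$ |
| Uniform on any convex body, or any log-concave density | $O(k^4\Lambda^4\log(k\Lambda))$ |

Second, we prove a lower bound of order $\min\{n,k/\log k\}^2$ for every such measure. It adapts a construction of Kerger [10]; see also Zhang et al. [11]. On ellipsoids with $n\ge k$, the sample requirement is therefore $\log^2(1/\epsilon)$ up to powers of $\log\log(1/\epsilon)$. Third, for bounded convex losses with replayable scenarios, we synthesize a controller whose true risk is within a sampling tolerance of the $\epsilon$-quantile, together with an upper bound on that risk.

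**Structure:**

*Section 2, Preliminaries,* states the known results that we use.

*Section 3, Reducing the Dimension,* constructs random low-dimensional slices that contain many good decisions.

*Section 4, "Good" Decisions,* searches these slices and proves the upper and lower bounds (Theorems 3 and 4).

*Section 5, Risk-Aware Synthesis,* applies the method to coherent risk measures.

## 2. Preliminaries

**General Notation:** $C$ and $c$ denote positive universal constants that may change between occurrences. $B^m$ is the Euclidean unit ball of $\mathbb R^m$, and $\sigma$ is the uniform probability measure on its boundary $S^{m-1}$. A convex body is a compact convex set with nonempty interior. If $0$ is interior to a convex set $K$, its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}$. The standard Gaussian measure on $\mathbb R^n$ is $\nu$, and $g\sim\nu$.

**Gaussian Measures:** For a Borel set $A$ of positive measure and a vector $v$,

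$$\mathbb E\,e^{\operatorname{dist}(g,A)^2/4}\le \frac1{\nu(A)}, \tag{1}$$

$$\nu(A+v)\ge \nu(A)^2e^{-|v|^2}. \tag{2}$$

Inequality (1) is in [12]. Inequality (2) is Cauchy–Schwarz applied to the density of a translated Gaussian.

Let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ have independent standard normal entries. Gordon's theorem [13], in the form given in [14], states that for continuous $\chi$,

$$\mathbb P\Big[\min_{|u|=1}\max_{|a|=1}\big(\langle u,Ga\rangle+\chi(u)\big)<0\Big]\le2\,\mathbb P\Big[\min_{|u|=1}\big(|h|+\langle g,u\rangle+\chi(u)\big)\le0\Big].$$

For a compact convex set $K$, take $\chi(u)=-\min_{x\in K}\langle u,x\rangle$. If $GB^m$ misses $K$, strict separation gives the event on the left. The minimum on the right is at least $|h|-\operatorname{dist}(g,K)$. Hence

$$\mathbb P[GB^m\cap K=\emptyset]\le2\,\mathbb P[\operatorname{dist}(g,K)\ge|h|]. \tag{3}$$

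**Log-Concave Measures:** A measure is isotropic if it has mean zero and identity covariance. Orthogonal projections of isotropic log-concave measures are isotropic and log-concave on their range. Let $X$ be isotropic and log-concave in $\mathbb R^j$.

* **(L1)** If $j=1$, the density is at most $1$, $\mathbb P[X\ge0]\ge1/e$, and $\mathbb P[|X|>t]\le e^{1-t}$ [15, Section 5].
* **(L2)** The density is at least $2^{-8j}$ on $\frac19B^j$ [15, Theorem 5.14].
* **(L3)** If $X$ is uniform on a convex body $P$, then $B^j\subset P\subset(j+1)B^j$ [16].
* **(L4)** The density is at most $C_0^j$ for a universal constant $C_0$. This is the slicing theorem of Klartag and Lehec [17].
* **(L5)** For every gauge, symmetric or not, $\mathbb E\|Z\|\le C(1+\ln j)\,\mathbb E\|X\|$, where $Z$ is standard Gaussian in $\mathbb R^j$. This is the comparison theorem of Bizeul and Klartag [18], with the isoperimetric bound of [19].

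Facts (L4) and (L5) are needed only for the bounds that involve $\Lambda$.

**The Discrete Cube:** Let $(s_i,s_i')$ be countably many independent pairs of uniform signs with $\mathbb E s_is_i'=\tau$. If $\mathbb P[s\in A]=p$, hypercontractivity [20, Section 10.1] gives

$$\mathbb P[s\in A,\ s'\in A]\le p^{2/(1+|\tau|)}. \tag{4}$$

The countable case follows from the finite one by martingale convergence.

For a $d$-dimensional polytope $P$ with vertices in $\mathbb Z^m$, let $\operatorname{Vol}(P)$ be $d!$ times its volume relative to the lattice $\mathbb Z^m\cap\operatorname{aff}P$. Stanley's monotonicity and nonnegativity theorems [21] imply that, for lattice polytopes $P'\subset P$ of any dimensions and integers $N\ge1$,

$$\operatorname{Vol}(P')\le\operatorname{Vol}(P),\qquad |NP\cap\mathbb Z^m|\le\operatorname{Vol}(P)\binom{N+d}{d}. \tag{5}$$

**Risk Measures:** A risk measure $\rho$ on the bounded random variables of an atomless probability space is *coherent* if it is monotone, subadditive, positively homogeneous, and satisfies $\rho(X+t)=\rho(X)+t$ [22]. It is *law-invariant* if $\rho(X)$ depends only on the distribution of $X$. The $g$-entropic measures [23] used in [1] have both properties. They include Conditional-Value-at-Risk (CVaR) and Entropic-Value-at-Risk (EVaR).

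## 3. A Sampling Approach to Reducing the Dimension

The best $\epsilon$ fraction of decisions for a convex cost forms a convex set. We know a lower bound on its measure and nothing about its shape. This leads to a geometric problem.

**Problem 1.** Given a measure $\mu$ and $\kappa\ge1$, construct a random linear map from a low-dimensional space such that any fixed convex set of measure at least $e^{-\kappa}$ has a large preimage with constant probability.

### 3.1 Slicing a Gaussian Measure

**Theorem 1.** Let $K\subset\mathbb R^n$ be a convex body with $\nu(K)\ge e^{-\kappa}$, where $\kappa\ge1$. Let $G$ be an $n\times m$ standard Gaussian matrix with $m\ge400\kappa$. With probability at least $0.96$,

$$\operatorname{vol}\{a\in B^m:Ga\in K\}\ge e^{-2m}\operatorname{vol}(B^m).$$

*Proof.* We find a translate of the slice that has a large intersection with the set, and such that the opposite translate also meets the set. We then average the two. Let $K'=\sqrt2K$, let $z\sim\nu$ be independent of $G$, and put $v=e^{-29\kappa}$.

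*Step 1: a large translate.* Let $\psi(y)=\nu(K'-y)$. Since $\mathbb E\psi(g)=\nu(K)$, the set $W=\{\psi\ge e^{-\kappa}/2\}$ has $\nu(W)\ge e^{-\kappa}/2$. By (1), $\operatorname{dist}(g,W)^2<4(\kappa+\ln200)$ with probability at least $0.99$. On this event, (2) gives

$$\psi(g)\ge\tfrac14e^{-2\kappa}\cdot200^{-4}e^{-4\kappa}\ge v.$$

For each $a\in S^{m-1}$ we have $Ga\sim\nu$. By Markov's inequality, with probability at least $0.98$ over $G$, we have $\sigma\{a:\psi(Ga)\ge v\}\ge1/2$. Define $A_z=\{a\in S^{m-1}:Ga+z\in K'\}$. For such $G$,

$$\mathbb E_z\,\sigma(A_z)=\int\psi(Ga)\,d\sigma(a)\ge\frac v2,\qquad\text{so}\qquad\mathbb P_z\Big[\sigma(A_z)\ge\frac v4\Big]\ge\frac v4. \tag{6}$$

*Step 2: the opposite translate.* The vector $g-z$ has the law of $\sqrt2g$. By (3) and then (1),

$$\mathbb P_{G,z}[GB^m\cap(K'+z)=\emptyset]\le2\,\mathbb P\Big[\operatorname{dist}(g,K)\ge\frac{|h|}{\sqrt2}\Big]\le2e^\kappa\,\mathbb Ee^{-|h|^2/8}.$$

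The right side equals $2e^\kappa(5/4)^{-m/2}\le2e^{-43\kappa}$. Thus, with probability at least $0.98$ over $G$, the conditional probability of an empty intersection is at most $100e^{-43\kappa}<v/4$.

*Step 3: averaging.* Fix $G$ satisfying the conclusions of both steps. By (6), there are $z$ and $a_0\in B^m$ such that $\sigma(A_z)\ge v/4$ and $Ga_0-z\in K'$. For every $a\in\operatorname{conv}A_z$, convexity gives $G(a+a_0)/2\in K'$. The set in the theorem therefore contains $(a_0+\operatorname{conv}A_z)/(2\sqrt2)$.

Fix $a_1\in A_z$. Each ray from $a_1$ meets the sphere in at most one other point. The cone-volume formula, together with the cap bound $\sigma\{a:\langle a_1,a\rangle\ge1/2\}\le e^{-m/8}$, gives

$$\frac{\operatorname{vol}(\operatorname{conv}A_z)}{\operatorname{vol}(B^m)}\ge\int_{A_z}\big(1-\langle a_1,a\rangle\big)\,d\sigma(a)\ge\frac12\Big(\frac v4-e^{-m/8}\Big)\ge\frac v{16}.$$

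Finally, $(2\sqrt2)^{-m}v/16\ge e^{-2m}$. ∎

### 3.2 Extending to Ellipsoids and General Convex Bodies

To apply Theorem 1 to other measures, we show that a convex set of large measure has a fixed dilate of large Gaussian measure.

**Lemma 1.** Let $\mu$ be isotropic and log-concave on $\mathbb R^n$. Let $K$ be a convex body in its support with $\mu(K)\ge e^{-\kappa}$, where $\kappa\ge1$.

(a) If $\mu$ is uniform on a ball, then $\nu(4K)\ge e^{-C\kappa}$.

(b) There is $\lambda>0$, depending only on $n$, such that $\nu(\lambda K)\ge e^{-C\Lambda^2\kappa^2}$. If $\mu$ is uniform on a cube, then $\nu(\lambda K)\ge e^{-C\Lambda^2\kappa}$.

*Proof.* Let $X\sim\mu$, and let $Y$ be $X$ conditioned on $K$. Write $b$ and $\Sigma$ for the mean and covariance of $Y$. Jensen's inequality gives

$$e^{\langle u,b\rangle}\le e^\kappa\,\mathbb Ee^{\langle u,X\rangle}\qquad(u\in\mathbb R^n).$$

By (L1), the expectation is at most $4$ when $|u|=1/2$. Hence $|b|\le5\kappa$. If, moreover,

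$$\mathbb Ee^{\langle u,X\rangle}\le e^{|u|^2}\quad\text{for all }u, \tag{7}$$

then $u=b/2$ gives $|b|\le2\sqrt\kappa$. The cube satisfies (7), since $\sinh(t)/t\le e^{t^2/6}$.

*(a)* Let $\theta>0$ be independent of $X$, with $(n+2)\theta^2\sim\chi^2_{n+2}$. The uniform measure on a ball in $\mathbb R^n$ is a projection of the uniform measure on a sphere in $\mathbb R^{n+2}$, so $\theta X\sim\nu$. We have $\mathbb E\theta^2=1$ and $\mathbb E\theta^4\le5/3$, so Hölder's inequality gives $(\mathbb E\theta)^2\ge3/5$. Jensen's inequality in $\theta$ now yields (7).

By (L1), each one-dimensional marginal of $Y$ has density at most $e^\kappa$, and hence variance at least $e^{-2\kappa}/12$. Since $Y$ is uniform on $K$, (L3) gives $K-b\supset\frac14e^{-\kappa}B^n$.

Let $\eta=e^{-\kappa}/(8\sqrt\kappa)$, so that $\eta|b|\le e^{-\kappa}/4$. As $\mathbb P[\theta\le2]\ge3/4$, some interval $[\theta_0,\theta_0+\eta]\subset[0,3]$ contains $\theta$ with probability at least $\eta/4$. When $\theta$ is in this interval and $X\in K$,

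$$\theta X=\theta_0b+\theta(X-b)+(\theta-\theta_0)b\ \in\ \theta_0b+4(K-b).$$

Thus $\nu(4K-(4-\theta_0)b)\ge e^{-\kappa}\eta/4$. Inequality (2) removes the translation and proves (a).

*(b)* Let $s_i$ be the eigenvalues of $\Sigma$, and put $c_1=1/(2\pi eC_0^2)$. Project $Y$ onto the span of the eigenvectors with $s_i<c_1$, and let $j$ be the dimension of this span. By (L4), the projection has density at most $e^\kappa C_0^j$, so its entropy is at least $-\kappa-j\ln C_0$. Its entropy is also at most the Gaussian value $\frac12\sum_{s_i<c_1}\ln(2\pi es_i)$. Therefore, with $x_i=\min\{s_i/c_1,1\}$,

$$\sum_i\ln(1/x_i)\le2\kappa. \tag{8}$$

The vector $\Sigma^{-1/2}(Y-b)$ is isotropic and log-concave, and $\|Y-b\|_{K-b}\le1$. By (L5),

$$\mathbb E\|\Sigma^{1/2}g\|_{K-b}\le L:=C\Lambda.$$

Let $\Sigma_1$ be $\Sigma$ with its eigenvalues replaced by $c_1x_i$. Since $\Sigma_1\preceq\Sigma$, Jensen's inequality gives the same bound for $\Sigma_1^{1/2}g$. By Markov's inequality, the Gaussian measure $\nu_1=\mathcal N(b,\Sigma_1/(16L^2))$ satisfies $\nu_1(K)\ge3/4$.

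Set $\lambda=4L/\sqrt{c_1}$ and $\nu_0=\mathcal N(0,\lambda^{-2}I)$. By (8), the relative entropy satisfies

$$\operatorname{KL}(\nu_1\|\nu_0)=\frac{\lambda^2|b|^2}2+\frac12\sum_i(x_i-1-\ln x_i)\le\frac{\lambda^2|b|^2}2+\kappa.$$

The data-processing inequality gives $\operatorname{KL}(\nu_1\|\nu_0)\ge\frac34\ln(1/\nu_0(K))-\ln2$. Since $\nu_0(K)=\nu(\lambda K)$, the two bounds on $|b|$ prove the two claims. ∎

### 3.3 Specializing to Boxes

A Gaussian vector has coordinates of size $\sqrt{\log n}$, so Gaussian slices fit poorly inside a high-dimensional box. We remove the dependence on $n$ by hashing the *binary digits* of the coordinates, where [6] hashes whole coordinates.

For $i\le n$ and $\ell\ge1$, independently draw a uniform sign $\zeta_{i\ell}$ and a uniform index $j(i,\ell)\in\{1,\dots,m\}$. Define the linear map $W$ by

$$(Wa)_i=\sum_{\ell\ge1}2^{-\ell}\zeta_{i\ell}\,a_{j(i,\ell)}. \tag{9}$$

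It sends $[-1,1]^m$ into $[-1,1]^n$. The next result does not require convexity.

**Theorem 2.** Let $K\subset[-1,1]^n$ be a Borel set of volume fraction $p\ge e^{-\kappa}$, where $\kappa\ge1$, and let $m\ge8\kappa^2$. With probability at least $1/12$, at least a fraction $p/2$ of the vertices $a\in\{-1,1\}^m$ satisfy $Wa\in K$.

*Proof.* Let $Z$ be the fraction of such vertices. For a fixed vertex $a$, the signs $\zeta_{i\ell}a_{j(i,\ell)}$ are independent and uniform. Thus $Wa$ is uniform on the box, and $\mathbb EZ=p$.

For two fixed vertices $a,a'$, the corresponding pairs of signs are independent over $(i,\ell)$ and have correlation $\tau=\langle a,a'\rangle/m$. By (4),

$$\mathbb P[Wa\in K,\ Wa'\in K]\le p^{2/(1+|\tau|)}\le p^2e^{2\kappa|\tau|}.$$

When $a,a'$ are independent and uniform, $\tau$ is an average of $m$ independent signs. Hence

$$\mathbb EZ^2\le2p^2e^{2\kappa^2/m}<3p^2.$$

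The Paley–Zygmund inequality gives $\mathbb P[Z\ge p/2]\ge1/12$. ∎

## 4. Identification of "Good" Decisions for Convex Costs

### 4.1 Notation and Setting

**Assumption 1.** The prior $\mu$ is a known probability measure with a log-concave density on $\mathbb R^n$. The decision space $D$ is its support. The unknown cost $f:D\to\mathbb R$ is convex.

When $\mu$ is uniform, $\mu(A)$ is the volume fraction used in [1]. A decision $x$ is *$\epsilon$-good* if $\mu\{f<f(x)\}\le\epsilon$. Define

$$q_\epsilon(f)=\inf\{t:\mu\{f\le t\}\ge\epsilon\}.$$

The set $\{f\le q_\epsilon(f)\}$ has measure at least $\epsilon$, and all its points are $\epsilon$-good.

A *comparison* asks whether $f(x)\le f(x')$, and costs at most two evaluations. Computations that do not involve $f$ are exact and are not counted.

**Problem 2.** Determine how many evaluations are needed to find an $\epsilon$-good decision with probability $1-\delta$.

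### 4.2 Searching a Slice

We need a cutting-plane step whose cost does not depend on the scale of the function. The following lemma is in the spirit of Protasov [3]. Its use of finite differences at a random point follows Lee, Sidford and Vempala [4].

**Lemma 2.** Let $P$ be a compact convex set of dimension $d\ge1$, and let $F:P\to\mathbb R$ be convex. There is a routine that makes $O(d\log2d)$ comparisons, deterministically selects $y\in P$, and may return a closed half-space $H$. If $y$ does not minimize $F$ on $P$, then a half-space is returned with probability at least $1/2$, and any returned half-space satisfies

$$\{a\in P:F(a)\le F(y)\}\subset H,\qquad\operatorname{vol}_d(P\cap H)\le0.7\operatorname{vol}_d(P).$$

*Proof.* Choose coordinates on $\operatorname{aff}P$ in which the uniform measure on $P$ is isotropic. Then $B^d\subset P\subset RB^d$ with $R=d+1$. Let $\beta=1/100$, and let $y$ maximize $F$ among the $2d$ points $\pm\beta e_j$.

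The convex set $Q=\{a\in P:F(a)\le F(y)\}$ contains $rB^d$, where $r=\beta/\sqrt d$. Its gauge $\varphi$ is therefore $1/r$-Lipschitz. Suppose that $F(a)<F(y)$ for some $a\in P$. If $y$ were interior to $Q$, it would be a strict convex combination of $a$ and a point of $Q$, which contradicts convexity. Thus $\varphi(y)=1$.

If $|w-y|\le r/2$, then $\varphi(w)\in[1/2,3/2]$, and $w/t\in P$ for all $t\ge1/2$. Bisection on $t$, comparing $F(w/t)$ with $F(y)$, determines $\varphi(w)$ to accuracy $\eta$ with $O(\log(1/\eta))$ comparisons.

Set $s=r/(4\sqrt d)$ and $\tau=rs/(8dR)$. Draw $w$ uniformly from $y+[-s,s]^d$, and define

$$\Delta_j^+=\frac{\varphi(w+\tau e_j)-\varphi(w)}\tau,\qquad\Delta_j^-=\frac{\varphi(w)-\varphi(w-\tau e_j)}\tau,\qquad\Gamma=\sum_j(\Delta_j^+-\Delta_j^-).$$

All these points are within $r/2$ of $y$. Every subgradient $\omega$ of $\varphi$ at $w$ satisfies $\Delta_j^-\le\omega_j\le\Delta_j^+$.

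As a function of $w_j$, $\Delta_j^-$ is the translate of $\Delta_j^+$ by $\tau$, and both are bounded by $1/r$ in absolute value. Integrating their difference over an interval of length $2s$ leaves two boundary intervals of length $\tau$. Hence $\mathbb E\Gamma\le d\tau/(rs)=1/(8R)$, and $\Gamma\le1/(4R)$ with probability at least $1/2$.

Compute each $\Delta_j^\pm$ to accuracy $1/(8dR)$, using $O(d\log2d)$ comparisons in total. Let $\tilde\omega$ be the vector of computed forward differences. If the computed value of $\Gamma$ is at most $1/(2R)$, return

$$H=\{a:\langle\tilde\omega,a\rangle\le2\}.$$

This happens whenever $\Gamma\le1/(4R)$. Conversely, when it happens, $\Gamma\le3/(4R)$, and so $|\tilde\omega-\omega|\le1/R$.

By homogeneity, $\langle\omega,w\rangle=\varphi(w)$ and $\langle\omega,a\rangle\le\varphi(a)$ for all $a$. Every $a\in Q$ thus satisfies $\langle\tilde\omega,a\rangle\le1+|a|/R\le2$. Moreover,

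$$|\tilde\omega|\ge\frac{\varphi(w)}{|w|}-\frac1R\ge\frac1{3\beta}-\frac12>32.$$

The boundary of $H$ is within $1/16$ of the origin. By (L1), the cut removes at least a fraction $1/e-1/16>0.3$ of $P$. ∎

We now iterate this step, once for each kind of slice.

**Lemma 3.** Let $F$ be convex on a convex body $A\subset\mathbb R^m$, and let $T\ge1$. In each case below, a method that does not know $t$ finds a point with $F\le t$ with probability at least $0.9$.

(a) If $\operatorname{vol}\{F\le t\}\ge e^{-T}\operatorname{vol}(A)$, it uses $O(Tm\log2m)$ comparisons.

(b) If $A$ is a cube and at least a fraction $e^{-T}$ of its vertices have $F\le t$, it uses $O(Tm\log^22m)$ comparisons.

*Proof.* In each round, apply Lemma 2 to a current set $P$. In (a), start with $P=A$ and intersect it with each returned half-space. In (b), identify $A$ with $[0,1]^m$, keep the set $V$ of vertices lying in all returned half-spaces, and take $P=\operatorname{conv}V$. Stop if $P$ is empty. If it is a single point, select that point and stop. The output is the best point selected.

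Consider the rounds before the first selection of a point with $F\le t$. By induction, these rounds preserve all target points in (a) and all target vertices in (b). Their selected points are therefore not minimizers on $P$, and each round produces a cut with conditional probability at least $1/2$. If at most $J$ such cuts are possible, the expected number of these rounds is at most $2J$. By Markov's inequality, $20J$ rounds then suffice. It remains to bound $J$.

In (a), $0.7^3<1/e$, so we may take $J=\lceil3T\rceil$.

In (b), $|V|\ge e^{-T}2^m$ throughout these rounds. An affine subspace of dimension $d$ contains at most $2^d$ vertices, so at most $2T$ cuts lower the dimension of $P$.

To count the other cuts, put $L=\lceil2\log_22m\rceil$ and $N=2^L-1$. By uniqueness of binary expansions, the sums $\sum_{\ell=0}^{L-1}2^\ell v_\ell$ with $v_\ell\in V$ are distinct lattice points of $NP$. By (5) and $2^L\ge m^2$,

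$$(e^{-T}2^m)^L\le\operatorname{Vol}(P)\binom{N+m}m\le\operatorname{Vol}(P)\,\frac{e\,2^{Lm}}{m!}.$$

Thus $\operatorname{Vol}(P)\ge m!\,e^{-TL-1}$. This quantity starts at $m!$ and, by (5), never increases. Each cut that preserves the dimension multiplies it by at most $0.7$. We may therefore take $J=\lceil2T+3(TL+1)\rceil$. ∎

### 4.3 The Sample Requirement

**Theorem 3.** Let Assumption 1 hold, let $\epsilon\in(0,1/10]$ and $\delta\in(0,1/2]$, and put $k=\ln(1/\epsilon)$ and $\Lambda=1+\ln n$. There is a randomized method that accesses $f$ through at most $CN_0\ln(1/\delta)$ comparisons and returns $\hat x\in D$ with

$$\mathbb P[f(\hat x)\le q_\epsilon(f)]\ge1-\delta.$$

One may take:

(i) $N_0=k^2\ln k$, if $\mu$ is Gaussian or uniform on an ellipsoid;

(ii) $N_0=\min\{k^3\ln^2k,\ k^2\Lambda^4\ln(k\Lambda)\}$, if $\mu$ is uniform on a box;

(iii) $N_0=k^4\Lambda^4\ln(k\Lambda)$, for every log-concave $\mu$.

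*Proof.* The problem is invariant under invertible affine maps, so assume that $\mu$ is isotropic. The convex set $\{f\le q_\epsilon(f)\}$ contains a convex body $K$ with $\mu(K)\ge\epsilon/2\ge e^{-2k}$.

There are $\lambda$ and $\kappa\ge1$, independent of $f$, such that $\nu(\lambda K)\ge e^{-\kappa}$. For a Gaussian prior, take $\lambda=1$ and $\kappa=2k$. Otherwise, Lemma 1 gives $\kappa=Ck$ for an ellipsoid, $\kappa=C\Lambda^2k$ for a box, and $\kappa=C\Lambda^2k^2$ in general.

Let $m=\lceil400\kappa\rceil$, draw $G$, and define

$$A=\{a\in B^m:Ga/\lambda\in D\},\qquad F(a)=f(Ga/\lambda).$$

The set $A$ is known. It is a convex body because $0$ is interior to $D$. By Theorem 1 applied to $\lambda K$, with probability at least $0.96$ the hypothesis of Lemma 3(a) holds with $T=2m$ and $t=q_\epsilon(f)$. The search costs $O(m^2\log m)$ comparisons. This gives (i), (iii) and the second bound in (ii).

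For the first bound in (ii), rescale the box to $[-1,1]^n$. Take $m=\lceil32k^2\rceil$ and $F(a)=f(Wa)$, with $W$ as in (9). By Theorem 2, with probability at least $1/12$ the hypothesis of Lemma 3(b) holds with $T=2k+1$. The search costs $O(k^3\log^2k)$ comparisons.

In every case, one run succeeds with probability at least $1/14$. Perform $\lceil14\ln(1/\delta)\rceil$ independent runs and keep the best output. ∎

In other words, $N$ evaluations of a convex cost on an ellipsoid leave a fraction $\exp(-c\sqrt{N/\log N})$ of better decisions, in every dimension. For random search, the corresponding guarantee is of order $1/N$.

### 4.4 A Lower Bound

We next show that the exponent $2$ in Theorem 3(i) cannot be lowered. The max-affine term below, and the idea of making the minimizer encode an average of hidden vectors, are due to Kerger [10]. Zhang et al. [11] prove a near-quadratic lower bound for randomized methods under the usual accuracy criterion on a ball. We give a direct argument that covers percentiles under every log-concave prior.

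**Theorem 4.** Let $\mu$ have a log-concave density on $\mathbb R^n$, let $\epsilon\le1/10$ and $k=\ln(1/\epsilon)$, and suppose that $\min\{n,k/\ln k\}\ge C$. Any randomized method that returns an $\epsilon$-good decision with probability at least $1/2$ for every convex cost needs at least

$$c\min\{n,k/\ln k\}^2$$

evaluations in the worst case. This holds even if it receives exact values and may query outside $D$.

*Proof.* Make $\mu$ isotropic. Let $d$ be the largest even integer not exceeding $\min\{n/2,\ k/(30\ln k)\}$. Then $d$ is large and $\epsilon<d^{-28d}$. Write $(u,z)\in\mathbb R^d\times\mathbb R^d$ for the first $2d$ coordinates.

Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^d$. Set $v_j=d^{-3}g_j$, let $\bar v$ be the average of the $v_j$, and define

$$f(u,z)=\max_j\big(u_j+\langle v_j,z\rangle\big)-\frac1d\sum_ju_j+\frac12|z|^2.$$

A maximum is at least an average. With $f^*=-|\bar v|^2/2$, we therefore have

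$$f(u,z)\ge f^*+\tfrac12|z+\bar v|^2. \tag{10}$$

The value $f^*$ is attained at $z^*=-\bar v$, $u_j^*=\langle v_j,\bar v\rangle$.

*A good decision reveals $\bar v$.* By Markov's inequality, all $|v_j|\le1/d$ except with probability $d^{-2}$. On this event, $f$ is $4$-Lipschitz on $B^{2d}$, and the ball of radius $r=d^{-12}/8$ about $(u^*,z^*)$ lies in $\frac19B^{2d}$. By (L2), the marginal of $\mu$ gives this ball measure at least

$$2^{-16d}(r/\sqrt d)^{2d}\ge d^{-28d}>\epsilon.$$

Every $\epsilon$-good output thus has cost at most $f^*+4r$. By (10), its $z$-component satisfies

$$|\hat z+\bar v|\le d^{-6}. \tag{11}$$

*Few evaluations do not reveal $\bar v$.* Fix the random seed of a method making $d^2/2$ evaluations. Assign each evaluation to the smallest index attaining the maximum in $f$. Some index receives at most $d/2$ evaluations.

Fix an index $j$ and a set $I$ of at most $d/2$ evaluation times, and condition on all $g_i$ with $i\ne j$. Simulate the method as follows. At times in $I$, replace the maximum in $f$ by its $j$-th term. At other times, replace it by the maximum of the remaining terms. If the answers become inconsistent, let the method stop with a fixed output. Whenever $I$ is the actual set of times assigned to $j$, the simulation agrees with the real run.

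The simulation observes $g_j$ through at most $d/2$ adaptively chosen linear measurements. Given their values, its output is fixed, and the component of $g_j$ orthogonal to the measured directions is standard Gaussian in dimension at least $d/2$. Condition (11) requires $g_j$ to lie in a specified ball of radius $d^{-2}$. This has conditional probability at most $d^{-d}$.

There are at most $d(ed)^{d/2}$ pairs $(j,I)$. The method therefore succeeds with probability at most

$$d^{-2}+d(ed)^{d/2}d^{-d}<\tfrac12.$$

Averaging over the seed completes the proof. ∎

### 4.5 A Non-Convex Example

Since Theorem 2 holds for all Borel sets, it also applies to some non-convex costs, such as indefinite quadratics.

**Corollary 1.** Let $f$ be a polynomial of degree at most $r$ on a box with the uniform prior. Let $\epsilon,\delta,k$ be as in Theorem 3, and put $m=\lceil8k^2\rceil$. Then $\binom{m+r}r\lceil12\ln(1/\delta)\rceil$ exact evaluations suffice to find an $\epsilon$-good decision with probability at least $1-\delta$, in any dimension.

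*Proof.* The function $a\mapsto f(Wa)$ is a polynomial of degree at most $r$ in $m$ variables. Recover it by interpolation at $\binom{m+r}r$ points of $[-1,1]^m$, and choose its best vertex. By Theorem 2 applied to $\{f\le q_\epsilon(f)\}$, this succeeds with probability at least $1/12$. Repeat and keep the best result. ∎

## 5. Risk-Aware Policy Synthesis

### 5.1 Setting and Problem Statement

Let $p$ denote the controller parameters. A scenario $\xi$, with unknown distribution, specifies the initial condition, environment and noise. A *rollout* evaluates the loss $\ell(p,\xi)$, which plays the role of the negated robustness in [1].

**Assumption 2.** The prior $\mu$ is uniform on a convex body $D$. The loss $\ell$ is measurable, takes values in $[0,1]$, and is convex in $p\in D$ for every $\xi$. Scenarios can be sampled independently and replayed with different controllers. The risk measure $\rho$ is coherent and law-invariant.

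The true risk is $J(p)=\rho(\ell(p,\xi))$. It is convex, by monotonicity, subadditivity and homogeneity of $\rho$.

**Problem 3.** Find a controller whose true risk is at most $q_\epsilon(J)$ plus a sampling tolerance, and give a high-confidence upper bound on that risk.

### 5.2 Identification of "Good" Risk-Aware Policies

The tolerance is determined by the risk of a rare unit loss. Define $\Phi(\eta)=\rho(\mathbf 1_E)$, where $\mathbb P[E]=\eta$.

**Lemma 4.** If $X$ and $Y$ take values in $[0,1]$ and their distribution functions differ by at most $\eta\in(0,1)$ everywhere, then $|\rho(X)-\rho(Y)|\le\Phi(\eta)$.

*Proof.* Let $U$ be uniform on $(0,1)$, and let $U'=U+\eta$ modulo $1$. The quantile functions satisfy

$$Q_X(U)\le Q_Y(U')+\mathbf 1_{\{U>1-\eta\}}$$

almost surely. Monotonicity, subadditivity and law invariance give $\rho(X)\le\rho(Y)+\Phi(\eta)$. Now exchange $X$ and $Y$. ∎

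For a sample of $M$ scenarios, let $\hat J(p)$ be $\rho$ evaluated on the empirical distribution of the losses of $p$. Realizing the scenarios on $M$ disjoint events of equal probability shows that $\hat J$ is convex. The synthesis procedure applies Theorem 3 to $\hat J$. Because that method receives only one bit per comparison, a description-length argument, as in [24], lets the same scenarios certify its output.

**Theorem 5.** Let Assumption 2 hold, and let $\epsilon\in(0,1/10]$, $\delta\in(0,1/2]$ and $\eta\in(0,1)$. Let $N\ge1$ be the comparison bound of Theorem 3 for $(\epsilon/2,\delta/3)$, and set

$$M=\left\lceil\frac{N+\ln(6/\delta)}{2\eta^2}\right\rceil.$$

Using at most $(2N+1)M$ rollouts, the procedure returns a controller $\hat p$ and a bound $\hat r=\hat J(\hat p)+\Phi(\eta)$ such that

$$\mathbb P\big[\,J(\hat p)\le\hat r\le q_\epsilon(J)+2\Phi(\eta)\,\big]\ge1-\delta.$$

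*Proof.* For each fixed $p$, Lemma 4 and the Dvoretzky–Kiefer–Wolfowitz inequality [25] give

$$\mathbb P\big[|\hat J(p)-J(p)|>\Phi(\eta)\big]\le2e^{-2M\eta^2}\le\frac\delta3e^{-N}. \tag{12}$$

Fix the method's random seed. Its output is determined by at most $N$ binary answers, so it belongs to a list of at most $2^N$ controllers that does not depend on the scenarios. A union bound in (12) gives $J(\hat p)\le\hat r$, except with probability $\delta/3$.

Next, let $K=\{J\le q_\epsilon(J)\}$, so that $\mu(K)\ge\epsilon$. By (12), the expected fraction of $K$ on which $\hat J>J+\Phi(\eta)$ is at most $\delta/6$. Except with probability $\delta/3$, this fraction is at most $1/2$, and then

$$q_{\epsilon/2}(\hat J)\le q_\epsilon(J)+\Phi(\eta).$$

Finally, conditionally on the scenarios, Theorem 3 gives $\hat J(\hat p)\le q_{\epsilon/2}(\hat J)$, except with probability $\delta/3$. Combining the three events proves the claim. Each of the at most $2N+1$ evaluations of $\hat J$ costs $M$ rollouts. ∎

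### 5.3 Examples

For $\operatorname{CVaR}_\alpha$, we have $\Phi(\eta)=\min\{\eta/\alpha,1\}$. Taking $\eta=\alpha\Delta/2$ gives a total tolerance of $\Delta\in(0,1)$. At fixed confidence, on a box or an ellipsoid, the number of rollouts is then

$$\frac{\operatorname{polylog}(1/\epsilon)}{\alpha^2\Delta^2},$$

regardless of the number of controller parameters. For $\operatorname{EVaR}_\alpha$, the relative-entropy representation [23] and data processing give $\Phi(\eta)\le\ln(2/\alpha)/\ln(1/\eta)$. The resulting rollout bound has the same dependence on $\epsilon$ and $n$, but is exponential in $1/\Delta$.

As an instance of Assumption 2, consider a finite-horizon linear system with bounded uncertain dynamics, initial states and disturbances. Under feedforward or affine disturbance feedback, each trajectory is affine in the controller parameters. Convex tracking costs and the largest violation of polyhedral constraints then satisfy the assumption after rescaling. The multi-agent collision-avoidance example in [1] has no such convexity guarantee, and Theorem 5 makes no claim about it.

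## 6. Conclusion

For convex costs, the number of evaluations needed to reach the $100(1-\epsilon)$-th percentile is polylogarithmic in $1/\epsilon$. It is independent of the dimension for Gaussian priors, ellipsoids and boxes, and at most polylogarithmic in the dimension for every log-concave prior. In the first two cases, when $n\ge\ln(1/\epsilon)$, it equals $\log^2(1/\epsilon)$ up to powers of $\log\log(1/\epsilon)$.

The constants in these bounds are large, so random search remains preferable at moderate levels such as $\epsilon=0.01$. We have also not optimized computation: the search in Lemma 3(b) maintains exponentially many vertices. Two theoretical questions remain open. On boxes, the optimal dimension-free exponent of $\log(1/\epsilon)$ lies between $2$ and $3$. On general convex bodies, we do not know whether a bound polylogarithmic in $1/\epsilon$ can hold with no dependence on $n$.
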